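\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\ind}{\mathbf{1}}

\title[Consistency of the model-free selection criterion]{A short consistency proof for the model-free selection of the mixing coefficient of spatial max-mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The mixing coefficient of a max-mixture process governs the balance between asymptotic dependence and asymptotic independence in its joint tails. Abu-Awwad, Maume-Deschamps and Ribereau select this coefficient by a two-stage fit of madograms, and show that the selection is consistent under two injectivity assumptions. We give a short self-contained proof of their theorem, with almost sure convergence. It uses the law of large numbers, the Glivenko--Cantelli theorem and one convergent subsequence. It needs only one consequence of the two assumptions. This matters because the assumptions themselves are never satisfied, whereas the weaker condition holds in standard examples.
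\end{abstract}

\maketitle

\section{Introduction}

Max-stable processes \citep{dehaan} are the classical models for spatial maxima. At two sites, such a process is either asymptotically dependent or exactly independent, which is often too rigid for environmental data. The max-mixture processes of \citet{wt},
\[
Z(s)=\max\{aX(s),(1-a)Y(s)\},\qquad a\in[0,1],
\]
combine a max-stable process $X$ with an asymptotically independent process $Y$.

\citet{amr} proposed to choose $a$ without a parametric model for $X$ or $Y$. For each candidate $a$, two extremal coefficients are fitted by least squares to a few $F^\lambda$-madograms. The selected candidate is the one that best predicts a further madogram. Their main result, Theorem 3.3, states that this choice converges in probability to the true coefficient, under two assumptions $I_1$ and $I_2$. Their proof, the only one we know of, has three layers. The first two empirical moments of the regression errors are controlled through \citet[Proposition 3]{naveau}. The fitted extremal coefficients are then shown to be consistent, by reference to the nonlinear regression arguments of \citet[Theorem II.5.1]{abc} and \citet[Theorem 4.1]{ahmed}. Lastly, the limit points of the selected coefficient are identified.

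Our purpose is to prove the theorem without regression theory. The least squares fit depends on the data only through finitely many sample means, and the inequalities that define it pass to the limit. We therefore need no regression errors, no second moments, and no intermediate consistency result. The fitted extremal coefficients need not even converge.

The tools are classical. That limits of minimizers are minimizers is the elementary part of the maximum theorem of \citet{berge}; subsequence arguments for least squares appear in \citet{jennrich}. Empirical margins are handled as in \citet[Proposition 2]{boulin}, and madograms are treated as integrals of the copula as in \citet{marcon}. The comparison of the criterion at the selected and at the true coefficient is kept from \citet{amr}.

We recall the models in Section \ref{sec:models} and prove the theorem in Section \ref{sec:mado}. Section \ref{sec:ident} and Appendix A are not needed for that proof. They show that $I_1$ and $I_2$ never hold, and that the weaker condition we actually use does hold in standard examples.

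\section{Spatial extremes: models and notation}\label{sec:models}

All processes are stationary and isotropic on $\mathcal{S}\subset\R^d$, with unit Fr\'echet margins $F(z)=e^{-1/z}$, $z>0$. The letter $h$ denotes a lag or its length.

\subsection{Max-stable processes}
The only property of a simple max-stable process $X$ that we use is
\begin{equation}\label{eq:ms}
\PP\{F(X(s))\le u,\ F(X(s+h))\le u\}=u^{\theta_X(h)},\qquad 0\le u\le 1,
\end{equation}
where $\theta_X(h)\in[1,2]$ is its extremal coefficient.

\subsection{Hybrid models}
A process $Y$ is inverted max-stable if $F(Y)=1-F(Y')$ for a simple max-stable process $Y'$, whose extremal coefficient is written $\theta_Y$. By \eqref{eq:ms} and inclusion--exclusion,
\[
\PP\{F(Y(s))\le v,\ F(Y(s+h))\le v\}=2v-1+(1-v)^{\theta_Y(h)}.
\]
Let $Z=\max\{aX,(1-a)Y\}$ with $X$ and $Y$ independent. The event $F(Z(s))\le u$ means that $F(X(s))\le u^a$ and $F(Y(s))\le u^{1-a}$. Hence $F(Z(s))$ is uniform and, for $0<u<1$,
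\begin{equation}\label{eq:diag}
\PP\{F(Z(s))\le u,\ F(Z(s+h))\le u\}=\delta_{a,\theta_X(h),\theta_Y(h)}(u),
\end{equation}
where
\[
\delta_{a,x,y}(u)=u^{ax}\left[2u^{1-a}-1+(1-u^{1-a})^y\right].
\]
This function is nonincreasing in $x,y\in[1,2]$, from $\delta_{a,1,1}(u)=u$ to $\delta_{a,2,2}(u)=u^2$.

\section{$F^\lambda$-madogram and consistency of the selection criterion}\label{sec:mado}

For $\lambda>0$, the $F^\lambda$-madogram of $Z$ \citep{cooley,bel} is
\[
\nu(h,\lambda)=\tfrac12\,\E\left|F^\lambda(Z(s))-F^\lambda(Z(s+h))\right|.
\]
We first check that it is a continuous function of the parameters. We then describe the criterion and prove its consistency.

\begin{prop}\label{prop:phi}
For a max-mixture process with mixing coefficient $a$, we have $\nu(h,\lambda)=\Phi(a,\lambda,\theta_X(h),\theta_Y(h))$, where
\begin{equation}\label{eq:phi}
\Phi(a,\lambda,x,y)=\int_0^1\lambda u^{\lambda-1}\left[u-\delta_{a,x,y}(u)\right]du .
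\end{equation}
For each $\lambda>0$, $\Phi$ is continuous in $(a,x,y)\in[0,1]\times[1,2]^2$.
\end{prop}

\begin{proof}
With $U=F(Z(s))$ and $V=F(Z(s+h))$,
\[
|U^\lambda-V^\lambda|=\int_0^1\lambda u^{\lambda-1}\,|\ind_{U\le u}-\ind_{V\le u}|\,du .
\]
Take expectations and use \eqref{eq:diag}. Continuity follows by dominated convergence.
\end{proof}

For $a<1$, the substitution $v=u^{1-a}$ turns \eqref{eq:phi} into the beta function formula (3.1) of \citet{amr}; for $a=1$ it equals their formula (3.2). So $\Phi$ is the same function as theirs. We shall not need the closed form.

\medskip
Let $Z_1,\dots,Z_N$ be copies of $Z$ observed at sites $s_1,\dots,s_K$, and let $a_0$ be the true mixing coefficient. Fix a finite set $\Lambda$ of at least two positive exponents (the exponent $0$ would contribute nothing), and a positive $\lambda'\notin\Lambda$. Fix also a finite set $\HH$ of distances $h=\|s_j-s_k\|$, with weights $\omega(h)$. Put
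\[
Q_i(h,\lambda)=\tfrac12\left|G_j^\lambda(Z_i(s_j))-G_k^\lambda(Z_i(s_k))\right|,
\qquad
\nu_N(h,\lambda)=\frac1N\sum_{i=1}^NQ_i(h,\lambda).
\]
Here $G_j=F$ if the margins are known, and otherwise $G_j(z)=\widehat F_j(z)=(N+1)^{-1}\sum_{i}\ind_{Z_i(s_j)\le z}$. For each $a$ and $h$, choose
\begin{equation}\label{eq:nls}
\theta_N^a(h)\in\operatorname*{arg\,min}_{\theta\in[1,2]^2}\ \frac1N\sum_{\lambda\in\Lambda}\sum_{i=1}^N\left[Q_i(h,\lambda)-\Phi(a,\lambda,\theta)\right]^2 .
\end{equation}
The selected coefficient $a_N$ minimizes the decision criterion
\begin{equation}\label{eq:dc}
\DC_N(a)=\sum_{h\in\HH}\omega(h)\left[\frac{\nu_N(h,\lambda')}{\Phi(a,\lambda',\theta_N^a(h))}-1\right]^2
\end{equation}
over a closed set $A\subset[0,1]$ containing $a_0$. It is written $\widetilde a$ for known margins and $\widehat a$ for empirical margins. \citet{amr} take $A=[0,1]$ in their theorem and a finite grid in their computations.

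Ties may be broken in any measurable way, and a term with a zero denominator counts as $+\infty$. Lags of weight zero are left out of $\HH$. So are lags with $Z(s_j)=Z(s_k)$ almost surely, at which the ratio in \eqref{eq:dc} is $0/0$ for every $a$. Thus $\omega(h)>0$ and $\nu(h,\lambda')>0$ on $\HH$.

An \emph{array} is a map $t:\HH\to[1,2]^2$. We call it a \emph{best fit at $a$} if
\begin{equation}\label{eq:fit}
\sum_{\lambda\in\Lambda}[\nu(h,\lambda)-\Phi(a,\lambda,t(h))]^2\le\sum_{\lambda\in\Lambda}[\nu(h,\lambda)-\Phi(a,\lambda,\theta)]^2
\quad\text{for all }h\in\HH,\ \theta\in[1,2]^2 .
\end{equation}
The pair $(a,t)$ predicts the remaining madogram correctly if
\begin{equation}\label{eq:pred}
\Phi(a,\lambda',t(h))=\nu(h,\lambda')\quad\text{for all }h\in\HH .
\end{equation}
Here are the two assumptions of \citet{amr}, followed by the condition that we use.
\begin{itemize}
\item $I_1$: for all $a\in[0,1]$ and distinct $\lambda_1,\lambda_2\in\Lambda$, the map $\theta\mapsto(\Phi(a,\lambda_1,\theta),\Phi(a,\lambda_2,\theta))$ is injective on $[1,2]^2$.
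\item $I_2$: if \eqref{eq:pred} holds for some $a\in[0,1]$ and some array $t$, then $a=a_0$.
\item $J$: for every $a\in A$ and every best fit $t$ at $a$, \eqref{eq:pred} holds if and only if $a=a_0$.
\end{itemize}

\begin{remark}
\citet{amr} word $I_2$ for any two triples $(a,\theta_X,\theta_Y)$ made of a mixing coefficient and two extremal coefficient functions. We state the form that their proof uses, where one triple is the true one and the other is a limit of estimates, defined only on $\HH$. The literal wording is dealt with in Section \ref{sec:ident}.
\end{remark}

\begin{theorem}\label{thm:main}
Let $Z_1,Z_2,\dots$ be independent copies of a max-mixture process with mixing coefficient $a_0\in[0,1]$. Suppose that $I_1$ and $I_2$ hold, or only that $J$ holds. Then $\widetilde a\to a_0$ and $\widehat a\to a_0$ almost surely, hence in probability, as $N\to\infty$.
\end{theorem}

\begin{proof}
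\emph{$I_1$ and $I_2$ imply $J$.} At $a_0$, the true array $(\theta_X,\theta_Y)$ makes the left side of \eqref{eq:fit} zero. By $I_1$ it is the only best fit, and it satisfies \eqref{eq:pred}. The ``only if'' part of $J$ is a special case of $I_2$.

\smallskip
\emph{The sample means converge.} For known margins, the $Q_i(h,\lambda)$ are i.i.d.\ with mean $\nu(h,\lambda)$, so $\nu_N(h,\lambda)\to\nu(h,\lambda)$ almost surely. Passing to empirical margins changes each $Q_i$ by at most $\max_j\sup_z|\widehat F_j^\lambda(z)-F^\lambda(z)|$. This tends to $0$ almost surely, because $\sup_z|\widehat F_j(z)-F(z)|$ does (Glivenko--Cantelli) and $u\mapsto u^\lambda$ is uniformly continuous on $[0,1]$. In either case, fix an outcome for which $\nu_N\to\nu$ on the finite set $\HH\times(\Lambda\cup\{\lambda'\})$.

\smallskip
\emph{Every limit point $a$ of $(a_N)$ equals $a_0$.} By compactness, take a subsequence along which
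\[
a_N\to a,\qquad \theta_N^{a_N}\to t,\qquad \theta_N^{a_0}\to t_0 .
\]
For real $c$, the difference $N^{-1}\sum_i(Q_i-c)^2-(\nu_N-c)^2$ does not depend on $c$. So \eqref{eq:nls} is just \eqref{eq:fit} with $\nu_N$ in place of $\nu$. Letting $N\to\infty$ in these inequalities shows that $t$ is a best fit at $a$ and that $t_0$ is a best fit at $a_0$. By $J$, the pair $(a_0,t_0)$ satisfies \eqref{eq:pred}, whence
\[
0\le\DC_N(a_N)\le\DC_N(a_0)\longrightarrow0 .
\]
Each ratio in $\DC_N(a_N)$ therefore tends to $1$, so $(a,t)$ satisfies \eqref{eq:pred}. By $J$, $a=a_0$.
\end{proof}

\begin{remark}
Independence of the copies serves only to give $\nu_N\to\nu$. Also, the proof is unchanged if $a_N\in A$ merely satisfies $\DC_N(a_N)\le\inf_A\DC_N+o(1)$, so the infimum need not be attained.
\end{remark}

\section{Study of the identifiability assumptions}\label{sec:ident}

\citet[Remark 3.2]{amr} left open whether $I_1$ and $I_2$ hold. They do not.

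\begin{prop}\label{prop:false}
The map in $I_1$ is not injective for $a=0$, nor for any $a\in[1/2,1]$. For every max-mixture process and every $a\in[0,1]$, some array $t$ satisfies \eqref{eq:pred}.
\end{prop}

\begin{proof}
The function $\delta_{0,x,y}$ does not depend on $x$. For $a\ge1/2$, we have $\delta_{a,1,2}(u)=\delta_{a,1/a,1}(u)=u^{2-a}$. Finally, the extreme values $\Phi(a,\lambda',1,1)$ and $\Phi(a,\lambda',2,2)$ do not depend on $a$. By the intermediate value theorem, neither does the range of $\Phi(a,\lambda',\cdot)$.
\end{proof}

The literal wording of $I_2$ fails as well, since $\theta_X\equiv\theta_Y\equiv1$ gives $\Phi=0$ for every $a$. Under either wording, then, the original statement is true but vacuous. The proof of Theorem \ref{thm:main} makes no use of this, and the next result shows that the theorem is not vacuous under $J$. The difference is that $J$ concerns only best fits, while $I_2$ concerns all arrays. The proof is in Appendix A.

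\begin{prop}\label{prop:true}
Let $A$ be finite and $a_0<1$. Suppose that $\theta_Y(h)>1$ for small $h>0$ and that, as $h\downarrow0$,
\[
\theta_Y(h)\to1,\qquad\frac{\theta_X(h)-1}{\theta_Y(h)-1}\to\kappa\in[0,\infty).
\]
Fix $\Lambda$. For each $\lambda'>0$ outside a countable set, there is $r>0$ such that $J$ holds for every nonempty finite $\HH\subset(0,r]$.
\end{prop}

The conditions on $\theta_X$ and $\theta_Y$ are met by both models simulated in \citet[Section 4]{amr}. In $\mathbf{M_1}$, both $\theta_X-1$ and $\theta_Y-1$ are asymptotic to positive multiples of $\sqrt h$. In $\mathbf{M_2}$ with $\tau=2$, they are of order $h$ and $\sqrt h$ respectively. The restriction to short lags corresponds to the weights $\omega(h)=\ind_{h\le r}$ suggested there.

\section{Conclusion}

The consistency of the selection criterion follows from the convergence of finitely many sample means and the continuity of $\Phi$. One argument covers known and empirical margins, gives almost sure convergence, and replaces two unattainable assumptions by a condition that can be met. We have not determined all the cases in which $J$ holds. In particular, Proposition \ref{prop:true} is limited to finite grids and short lags, and it does not locate the exceptional values of $\lambda'$.

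\section*{Appendix A. Proof of Proposition \ref{prop:true}}

We linearize $\Phi$ at complete dependence. Put $\Psi_a(w)(\lambda)=\Phi(a,\lambda,1+w_1,1+w_2)$. It does not depend on $w_1$ if $a=0$, nor on $w_2$ if $a=1$; in these cases we set the idle coordinate to $0$. Let $C_a\subset[0,\infty)^2$ be the resulting quadrant or half-line, so that $w\in C_a\cap[0,1]^2$. Write $\|f\|^2=\sum_{\lambda\in\Lambda}f(\lambda)^2$.

With $q=1-u^{1-a}$ and $0\log0=0$, the partial derivatives of $\delta=\delta_{a,x,y}(u)$ in $x$ and $y$ are $a\delta\log u$ and $u^{ax}q^y\log q$. They are bounded, continuous in $(x,y)$, and negative unless the coordinate is idle. So $\Psi_a(w)(\lambda)$ is $C^1$ in $w$ and vanishes only at $w=0$. Using
\[
-u^aq\log q=u\sum_{n\ge1}\frac{1-u^{n(1-a)}}{n(n+1)}
\]
and writing $\mu=1+\lambda$, we find that its differential at $0$ is
\[
(L_aw)(\lambda)=\frac{\lambda}{\mu^2}\left[aw_1+w_2R_a(\mu)\right],
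\qquad
R_a(\mu)=\sum_{n\ge1}\frac{(1-a)\mu}{(n+1)(\mu+n(1-a))}.
\]
Here $R_1=0$. For $a<1$, $R_a$ is positive and strictly increasing on $(0,\infty)$, and it is meromorphic on $\mathbb{C}$ with poles exactly at the points $-n(1-a)$, $n\ge1$. Since $|\Lambda|\ge2$, $L_a$ maps the span of $C_a$ injectively into $\R^\Lambda$. The mean value inequality for $\Psi_a-L_a$ then gives $c_a>0$ such that
\begin{equation}\tag{A.1}\label{eq:lip}
\|\Psi_a(w)-\Psi_a(w')\|\ge c_a|w-w'|\qquad\text{for }w,w'\in C_a\text{ near }0 .
\end{equation}

Let $h\downarrow0$ and $\varepsilon=\theta_Y(h)-1$. For each $\lambda>0$,
\[
\nu(h,\lambda)/\varepsilon\to g(\lambda):=\lambda\mu^{-2}\left[a_0\kappa+R_{a_0}(\mu)\right].
\]
Let $w_a(h)$ be any minimizer of $\|\Psi_a(w)-\nu(h,\cdot)\|$. Comparison with $w=0$ gives $\|\Psi_a(w_a(h))\|\le2\|\nu(h,\cdot)\|=O(\varepsilon)$. Hence $w_a(h)\to0$ by compactness, and $w_a(h)=O(\varepsilon)$ by \eqref{eq:lip}, uniformly in the choice of the minimizer.

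For $a=a_0$ the minimum is zero. By \eqref{eq:lip}, for small $h$ the minimizer corresponds to the true parameter, up to an idle coordinate. This proves the ``if'' part of $J$.

Let $a\ne a_0$. Comparison with $w=\varepsilon p$, for $p\in C_a$, shows that each limit point of $w_a(h)/\varepsilon$ minimizes $\|L_ap-g\|^2$ over $C_a$. By strict convexity this problem has a unique solution $p_a=(p_{a,1},p_{a,2})$, which does not depend on $\lambda'$. Therefore, with $\mu'=1+\lambda'$ and for every choice of minimizers,
\[
\frac{\Psi_a(w_a(h))(\lambda')-\nu(h,\lambda')}{\varepsilon}\longrightarrow
\frac{\lambda'}{\mu'^2}\left[ap_{a,1}-a_0\kappa+p_{a,2}R_a(\mu')-R_{a_0}(\mu')\right].
\]
The bracket is meromorphic in $\mu'$. It is not identically zero: the largest pole of $R_{a_0}$ is $a_0-1$, while $p_{a,2}R_a$ either has no pole or has largest pole $a-1$. So it has at most countably many zeros. Exclude the corresponding values of $\lambda'$ for each of the finitely many $a\in A\setminus\{a_0\}$. For any other $\lambda'$, and all small enough $h$, no minimizer at $a\neq a_0$ reproduces $\nu(h,\lambda')$. This proves the ``only if'' part of $J$. \qed

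\end{document}
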